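# A short convergence proof for weighted average fast block Kaczmarz methods for consistent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a consistent linear system whose matrix $A$ has $m$ nonzero rows and no zero row, and for an initial vector in the range of $A^T$, Li and Shao established error estimates for four weighted average fast block Kaczmarz (WAFBK) methods. Their proof bounds the selection threshold from below, separately for each choice of weights. We give a shorter proof that needs no lower bound on the threshold and no case analysis. It rests on one observation: the selected rows carry a share of the squared residual at least as large as their share of $\|A\|_F^2$. Under the same hypotheses, this yields a single estimate for all nonnegative weights summing to one and all relaxation parameters $\theta\in[0,1]$. The estimate implies the four original ones, replacing their coefficients $\theta$ and $\theta/m$ by $1$.

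**Keywords:** Consistent systems, Block Kaczmarz method, Greedy selection, Convergence factor

## 1 Introduction

Row projection methods are widely used for the large systems that arise in tomography and data analysis. We consider a consistent linear system

$$Ax=b, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The method of Kaczmarz [4] projects the iterate onto the hyperplane of one equation at a time. Strohmer and Vershynin [9] proved linear convergence in expectation when rows are sampled in proportion to their squared norms. Bai and Wu [1] restricted the sampling to rows whose hyperplanes are far from the current iterate.

Block methods [3, 7] treat several equations at once by means of the pseudoinverse of a row submatrix, and Necoara [6] analyzed averaged variants that avoid it. The fast deterministic block Kaczmarz (FDBK) method of Chen and Huang [2] is also free of pseudoinverses. It selects the rows whose squared distances reach a threshold and projects onto one linear combination of their equations. Wu, Cui and Zuo [10] added a relaxation parameter to this threshold, and Xiao, Yin and Zheng [11] used a different threshold in their fast greedy block Kaczmarz (FGBK) method. Li and Shao [5] took the threshold to be $\theta$ times a weighted average of the squared distances. Their main result, [5, Theorem 1], concerns the resulting WAFBK method for four choices of weights.

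The only proof of that theorem known to us is the original one, which has the same plan as the proofs in [10, 11]. Every selected squared distance is replaced by the threshold, and the threshold is then bounded from below. In [5] the second step takes four separate calculations, which draw on the Cauchy–Schwarz inequality and three quoted lemmas.

In this paper we remove that step. The threshold serves only to separate the selected rows from the others, and one inequality (Lemma 2.1) replaces the four calculations. The hypotheses are unchanged: $A$ has no zero row, the initial vector lies in the range of $A^T$, and $\theta\in[0,1]$. The conclusion is stronger, because the coefficients $\theta$ and $\theta/m$ in [5] came from the removed step.

The ingredients are elementary and have precedents. The Pythagorean calculation for one iteration is the standard one, as in [5, 10, 11]. Lemma 2.1 is a weighted form of the fact that the $s$ largest of $m$ nonnegative numbers make up at least $s/m$ of their sum. In gradient sparsification this fact is known as the contraction property of the top-$k$ operator [8]. The analogous inequality for the largest distance alone is familiar from [1]. Our contribution is to apply the comparison to the whole selected block.

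Section 2 recalls the method and proves the theorem. Section 3 works out an exact example, and Section 4 concludes.

We write $u^{(i)}$ for the $i$th entry of a vector $u$, $e_i$ for the $i$th coordinate vector of $\mathbb R^m$, and $[m]=\{1,\dots,m\}$. For a matrix $Q$, the symbols $Q^{(i)}$, $Q_{\mathcal I}$, $Q^\dagger$, $\mathcal R(Q)$ and $\|Q\|_F$ denote its $i$th row, the submatrix of rows indexed by $\mathcal I$, its Moore–Penrose pseudoinverse, its range and its Frobenius norm. Its largest and smallest nonzero singular values are $\sigma_{\max}(Q)$ and $\sigma_{\min}(Q)$. The least-norm solution of (1.1) is $x_*=A^\dagger b$, which lies in $\mathcal R(A^T)$.

## 2 The weighted average fast block Kaczmarz method

Throughout, (1.1) is consistent and $A$ has no zero row. For an iterate $x_k$, put

$$r_k=b-Ax_k,\qquad d_k^{(i)}=\frac{|r_k^{(i)}|}{\|A^{(i)}\|_2},$$

so that $d_k^{(i)}$ is the distance from $x_k$ to the $i$th hyperplane. The method uses weights $\omega_i^k\ge0$ with $\sum_{i=1}^m\omega_i^k=1$. The four choices in [5] are:

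- WAFBK_U: $\omega_i^k=1/m$.
- WAFBK_NU: $\omega_i^k=\|A^{(i)}\|_2^2/\|A\|_F^2$.
- WAFBK_R: $\omega_i^k=|r_k^{(i)}|^2/\|r_k\|_2^2$.
- WAFBK_D: $\omega_i^k=(d_k^{(i)})^2/\sum_{j=1}^m(d_k^{(j)})^2$.

**Method 1 (WAFBK [5]).** Given $x_0$ and $\theta\in[0,1]$, repeat the following for $k=0,1,2,\dots$ while $r_k\ne0$.

1. Form the threshold $\varepsilon_k=\theta\sum_{i=1}^m\omega_i^k(d_k^{(i)})^2$.
2. Select the rows $\mathcal I_k=\{i\in[m]:|r_k^{(i)}|^2\ge\varepsilon_k\|A^{(i)}\|_2^2\}$.
3. Put $\xi_k=\sum_{i\in\mathcal I_k}r_k^{(i)}e_i$ and

$$x_{k+1}=x_k+\frac{\xi_k^Tr_k}{\|A^T\xi_k\|_2^2}A^T\xi_k. \tag{2.1}$$

If $r_k=0$, the method stops, and we set $x_j=x_k$ for all $j>k$.

The convergence proof needs one remark and one lemma.

**Remark 2.1.** Since $\theta\le1$ and a weighted average is at most the maximum, we have $\varepsilon_k\le\max_i(d_k^{(i)})^2$. Hence $\mathcal I_k\neq\emptyset$ and $A_{\mathcal I_k}\ne0$.

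**Lemma 2.1.** *At every step of Method 1,*

$$\|\xi_k\|_2^2\ge\frac{\|A_{\mathcal I_k}\|_F^2}{\|A\|_F^2}\,\|r_k\|_2^2 .$$

*Proof.* Let $\mu=\|\xi_k\|_2^2/\|A_{\mathcal I_k}\|_F^2$. Summing the selection inequality over $i\in\mathcal I_k$ gives $\mu\ge\varepsilon_k$. Every other row fails that inequality, so

$$\|r_k\|_2^2=\|\xi_k\|_2^2+\sum_{i\notin\mathcal I_k}|r_k^{(i)}|^2\le\mu\|A_{\mathcal I_k}\|_F^2+\varepsilon_k\sum_{i\notin\mathcal I_k}\|A^{(i)}\|_2^2\le\mu\|A\|_F^2.\qquad\square$$

**Theorem 1.** *Let (1.1) be consistent, let $A$ have no zero row, and let $x_0\in\mathcal R(A^T)$. For any $\theta\in[0,1]$ and any nonnegative weights summing to one, Method 1 is well defined and its iterates converge to $x_*=A^\dagger b$. Every step satisfies*

$$\|x_{k+1}-x_*\|_2^2\le(1-q_k)\|x_k-x_*\|_2^2,\qquad q_k=\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\,\frac{\|A_{\mathcal I_k}\|_F^2}{\sigma_{\max}^2(A_{\mathcal I_k})}. \tag{2.2}$$

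*Proof.* Suppose that $x_k$ has been defined, and put $z=x_*-x_k$, so that $r_k=Az$. Each update (2.1) adds a vector in $\mathcal R(A^T)$, so $z\in\mathcal R(A^T)$. This space is spanned by the right singular vectors of $A$ with nonzero singular values. Expanding $z$ in them gives

$$\|r_k\|_2\ge\sigma_{\min}(A)\|z\|_2. \tag{2.3}$$

In particular, the method can stop only at $x_*$.

Let $r_k\ne0$, so that $\xi_k\ne0$ by Lemma 2.1, and put $v=A^T\xi_k$. The vector $\xi_k$ agrees with $r_k$ on $\mathcal I_k$ and vanishes elsewhere. Therefore

$$v^Tz=\xi_k^Tr_k=\|\xi_k\|_2^2>0,\qquad \|v\|_2\le\sigma_{\max}(A_{\mathcal I_k})\|\xi_k\|_2 .$$

Thus $v\neq0$, the update (2.1) is defined, and $x_{k+1}-x_k=(v^Tz/\|v\|_2^2)\,v$ is the orthogonal projection of $z$ onto the line spanned by $v$. By the Pythagorean theorem,

$$\|z\|_2^2-\|x_*-x_{k+1}\|_2^2=\frac{\|\xi_k\|_2^4}{\|v\|_2^2}\ge\frac{\|\xi_k\|_2^2}{\sigma_{\max}^2(A_{\mathcal I_k})}\ge q_k\|z\|_2^2,$$

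where the last inequality follows from Lemma 2.1 and (2.3). This is (2.2). Finally, $\|A_{\mathcal I_k}\|_F\ge\sigma_{\max}(A_{\mathcal I_k})$ gives $q_k\ge\sigma_{\min}^2(A)/\|A\|_F^2>0$ at every step, so $x_k\to x_*$. $\square$

We now compare convergence factors. Under the same hypotheses, [5, Theorem 1] asserts convergence to $x_*$, together with the estimate (2.2) in which $1-q_k$ is replaced by

$$\rho_{\mathrm{NU}}=\rho_{\mathrm R}=1-\theta q_k,\qquad \rho_{\mathrm U}=\rho_{\mathrm D}=1-\frac{\theta}{m}\,q_k .$$

Since

$$1-q_k\le1-\theta q_k\le1-\frac\theta m\,q_k,$$

Theorem 1 contains all four parts of that theorem. It also proves convergence at $\theta=0$, where the four earlier factors equal $1$.

The gap between the estimates for U and D and those for NU and R disappears as well. The four methods may still select different blocks, so (2.2) does not say that they converge equally fast.

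**Remark 2.2.** The formula for $\varepsilon_k$ was used only to show that $\mathcal I_k$ is nonempty. Theorem 1 therefore holds for every threshold with $\varepsilon_k\le\max_i(d_k^{(i)})^2$, including those of FDBK and of FGBK with the Euclidean norm. For the thresholds of [10], which are at least $\|r_k\|_2^2/\|A\|_F^2$, the estimate (2.2) is already known in a slightly refined form [10, Theorem 3.1]. That family includes FDBK, and WAFBK_NU with $\theta=1$.

## 3 A numerical example

The following example is computed exactly and is not used in the proof. Let $A$ be the identity matrix of order $m$, let $x_0=0$, and let

$$b=(\underbrace{1,\dots,1}_{s},\underbrace{t,\dots,t}_{m-s})^T,\qquad 1\le s<m,\quad 0<t<1 .$$

Then $x_*=r_0=b$, $x_1=\xi_0$ and $q_0=|\mathcal I_0|/m$.

### 3.1 Sharpness of the estimate

Take $\theta=1$. Each of the four rules gives positive weights, so $t^2<\varepsilon_0<1$ and $\mathcal I_0=[s]$. Hence

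$$\frac{\|x_1-x_*\|_2^2}{\|x_0-x_*\|_2^2}=\frac{(m-s)t^2}{s+(m-s)t^2}\longrightarrow1-\frac sm=1-q_0\qquad\text{as }t\to1 .$$

Thus, for each of the four methods, Theorem 1 becomes false if $q_k$ is multiplied by any constant larger than $1$.

### 3.2 Choice of parameter $\theta$

Take $\theta\le t^2$. Then $\varepsilon_0\le t^2$, so $\mathcal I_0=[m]$ and $x_1=x_*$. Estimate (2.2) predicts this exactly, whereas the earlier factors tend to $1$ as $\theta\to0$. Table 1 shows both situations.

**Table 1.** Ratio of squared errors in the first step and its upper bounds, for $m=4$, $s=2$, $t=9/10$.

| $\theta$ | Block size | Exact ratio | Bound (2.2) | Bound of [5] for NU, R | Bound of [5] for U, D |
|---|---|---|---|---|---|
| $1$ | $2$ | $81/181$ | $1/2$ | $1/2$ | $7/8$ |
| $1/2$ | $4$ | $0$ | $0$ | $1/2$ | $7/8$ |
| $0$ | $4$ | $0$ | $0$ | $1$ | $1$ |

## 4 Conclusions

The convergence theorem of Li and Shao follows from the usual projection calculation and one comparison between selected and unselected rows. The weights and the parameter $\theta$ enter only to ensure that some row is selected. For consistent systems without zero rows and initial vectors in $\mathcal R(A^T)$, the four WAFBK methods therefore share one proof and one estimate, with coefficient $1$ in place of $\theta$ or $\theta/m$.
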